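# MINIMAX ESTIMATION OF APPROXIMATE FACTOR MODELS: HOW MANY VARIABLES ARE WORTH HAVING?

Claude

*Autonomous unpublished manuscript*

ABSTRACT: Heaton, C. and V. Solo (2006) derived rates of convergence for principal component estimates of eigenvalues, loadings, factors, regression coefficients and forecasts when the largest eigenvalue of the disturbance covariance grows like $N^{1-\alpha}$. This paper finds the optimal rate for each of the five. Under their conditions, the term $N^{-\alpha/2}$ improves to $N^{-\alpha}$ for the loadings and coefficients, and the factor space is estimated at the rate $N^{-\alpha/2}+T^{-3/4}$. No estimator does better. The results extend to weak factors of unequal strength and to disturbances without fourth moments, and they yield a necessary and sufficient condition for consistent estimation of a factor. For stationary data the factor rate holds at every date, in or out of sample, with no independence or mixing assumption.

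## 1. Introduction

Our subject is the approximate factor model with a forecasting equation,

$$X=FB'+n,\tag{1}$$
$$y=F\beta+v.\tag{2}$$

The rows of the $T\times N$ matrix $X$ are the observed vectors $x_t'$, those of $F$ are the $k$ latent factors $f_t'$, and those of $n$ are the disturbances $n_t'$. The vectors $y$ and $v$ have elements $y_t$ and $v_t$. The loadings $B$ and coefficients $\beta$ are non-random, and $k$ is fixed and known. All processes are defined at every integer date and have mean zero. We take $E(f_tf_t')=I_k$ and $E(n_tn_t')=\Psi$, with $f_t$, $n_t$ and $v_t$ mutually uncorrelated at each date.

Chamberlain, G. and M. Rothschild (1983) required the eigenvalues of $\Psi$ to be bounded. Estimation by principal components under related weak dependence conditions was developed by Stock, J. H. and M. W. Watson (2002), Bai, J. and S. Ng (2002) and Bai, J. (2003). Boivin, J. and S. Ng (2006) found that extra variables need not help when their disturbances are correlated. To account for this, Heaton, C. and V. Solo (2006) let the largest eigenvalue of $\Psi$ grow like $N^{1-\alpha}$, $0<\alpha\le1$, and restricted serial dependence only through a summability condition on fourth moments. The table compares their main result, Theorem 4, with the rates proved below in the same setting.

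| Quantity | Heaton and Solo | Optimal rate |
|---|---|---|
| Eigenvalues divided by $N$ | $T^{-1/2}+N^{-\alpha}$ | $T^{-1/2}+N^{-\alpha}$ |
| Loadings (root mean square over rows) | $T^{-1/2}+N^{-\alpha/2}$ | $T^{-1/2}+N^{-\alpha}$ |
| Factors, up to a nonsingular matrix | $T^{-1/2}+N^{-\alpha/2}$ | $T^{-3/4}+N^{-\alpha/2}$ |
| Regression coefficients | $T^{-1/2}+N^{-\alpha/2}$ | $T^{-1/2}+N^{-\alpha}$ |
| Forecasts, and factors up to sign | $T^{-1/2}+N^{-\alpha/2}$ | $T^{-1/2}+N^{-\alpha/2}$ |

Later work has mostly weakened the factors, taking the eigenvalues of $B'B$ to be of order $N^\gamma$. Onatski, A. (2012) showed that principal components are inconsistent when $\gamma=0$. Bai, J. and S. Ng (2023) bound the average error for all $\gamma>0$, assuming $\|n\|^2=O_p(N+T)$. That assumption excludes strongly correlated disturbances, and their consistency result for a single date requires $\gamma>1/3$. With serially dependent disturbances and $N$ proportional to $T$, Choi, J. and M. Yuan (2024) reduce this requirement to $\gamma>1/4$, while Boot, T. and B. Keijsers (2025) need $\gamma>1/3$ for forecasts. Fan, J., Y. Yan and Y. Zheng (2024) and Bing, X., F. Bunea, S. Strimas-Mackey and M. Wegkamp (2021) allow a general $\Psi$, but their disturbances are sub-Gaussian, serially independent and independent of the factors. Zhu, Y. (2019) gives lower bounds for individual entries of a weak common component.

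We aim to determine exactly what moment conditions alone deliver when strong cross-correlation, serial dependence and weak factors occur together. We prove upper bounds for principal components and matching lower bounds for all estimators. To our knowledge the minimax rates, including the exponent $3/4$, and the condition for consistency are new. So is the argument that passes from average errors to errors at a single date using stationarity in place of independence.

## 2. Theory

There are five steps. We first state the assumptions and identify the ratios that govern the problem. We then compare a sample principal component at one date with the estimate that would be available if $B$ were known. The third step gives the rates of convergence and the fourth shows that they cannot be improved. The last relates our conditions to those in the literature.

### 2.1 Assumptions and Noise to Signal Ratios

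We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Let $d_1\ge\dots\ge d_k$ be the eigenvalues of $B'B$. Fix $K\ge1$ and $0<\kappa<1$. The positive numbers $d$ and $\sigma^2$, and the distribution of the data, may depend on $N$ and $T$. In Assumptions 3 and 4, $I$ is any set of $m\le T$ consecutive dates.

**Assumptions**

1. $d_k\ge d$, $\operatorname{tr}(B'B)\le KN$ and $\|\beta\|\le K$.
2. $\|\Psi\|\le\sigma^2$, $\operatorname{tr}\Psi\le KN$ and $E(v_t^2)\le K$.
3. $E\|\sum_I(f_tf_t'-I_k)\|_F^2+E\|\sum_If_tv_t\|^2\le Km$ and $E\|\sum_In_tf_t'\|_F^2+E\|\sum_In_tv_t\|^2\le KNm$.
4. $E\|\sum_In_tn_t'\|\le K(m\sigma^2+Nm^\kappa)$.
5. The process $(f_t,n_t)$ is strictly stationary.

Assumption 5 is used only for statements about a single date. The $d_j$ may coincide or be of different orders.

Let $z_t=(n_t',f_t',v_t)'$. We read the summability condition of Heaton and Solo as holding over all lags and uniformly in the coordinates:

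$$\sup_{t,i,l,i',l'}\ \sum_{j\ge0}\left|\operatorname{cov}(z_{it}z_{lt},\,z_{i',t-j}z_{l',t-j})\right|\le K'.\tag{3}$$

Under (3), each sum $\sum_Iz_{it}z_{lt}$ has variance at most $2K'm$. This gives Assumption 3. It also gives $E\|\sum_I(n_tn_t'-\Psi)\|_F\le N\sqrt{2K'm}$, so Assumption 4 holds with $\kappa=1/2$.

Larger values of $\kappa$ allow heavier tails. Suppose that the $n_t$ are serially independent and $E\|n_t\|^{2p}\le(K'N)^p$ for some $1<p\le2$. By symmetrisation,

$$E\Big\|\sum_I(n_tn_t'-\Psi)\Big\|_F\le2E\Big(\sum_I\|n_t\|^4\Big)^{1/2}\le2K'Nm^{1/p},$$

so Assumption 4 holds with $\kappa=1/p$.

Define

$$\rho=\frac{\sigma^2}{d},\qquad a=\frac{N}{dT},\qquad\varepsilon=aT^\kappa,\qquad b=\rho+\varepsilon.$$

Here $\rho$ is essentially the population noise to signal ratio of Heaton and Solo. The ratio $\varepsilon$ bounds the relative strength of a disturbance pattern that persists through the sample but averages out in the population. Their sum $b$ is a noise to signal ratio for the sample. The three rates that will appear are

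$$r=\sqrt\rho+\sqrt{a\varepsilon},\qquad\mu=\sqrt a+\sqrt{\rho b},\qquad\tau=T^{-1/2}+\rho+a+\sqrt{\min(\rho,a)}.$$

All $O_p$ statements refer to $T\to\infty$ and $b\to0$. They are uniform over the models satisfying the stated assumptions, and over the choice of a non-random date $t$. No other relation between $N$ and $T$ is imposed.

### 2.2 Sample Principal Components at a Single Date

Let $\hat\Lambda=\operatorname{diag}(\hat\lambda_1,\dots,\hat\lambda_k)$ contain the $k$ largest eigenvalues of $X'X/T$, and let $\hat Q$ contain the corresponding orthonormal eigenvectors. The estimates are

$$\hat s_t=\hat\Lambda^{-1/2}\hat Q'x_t,\qquad\hat S=X\hat Q\hat\Lambda^{-1/2},\qquad\hat B=\tfrac1TX'\hat S,\qquad\hat\beta=\tfrac1T\hat S'y.$$

Put $H=\hat\Lambda^{-1/2}\hat Q'B$. If $B$ were known, least squares would give $\tilde f_t=(B'B)^{-1}B'x_t$, which satisfies $E\|\tilde f_t-f_t\|^2\le k\rho$.

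**Theorem 1**

Let $t$ be any date, inside or outside the sample.

(a) Under Assumptions 1 to 4, $\hat s_t=H\tilde f_t+O_p(\mu\sqrt{N/d})$.

(b) Under Assumptions 1 to 5, $\hat s_t=H\tilde f_t+O_p(\kappa^{-3/2}\mu\sqrt b)$. The implied constants do not depend on $\kappa$, which may vary with $T$ provided that $b/\kappa^2\to0$.

The proofs of all results are in the Appendix.

The estimated loading space has error of order $\mu$. Part (a) allows that error to point in the direction of $n_t$. This possibility is usually excluded by a leave-one-out argument, which needs $n_t$ to be nearly independent of the rest of the sample.

Part (b) rests on a different observation. By Assumption 4, no direction can be closely aligned with many consecutive disturbances, even a direction chosen after seeing them. Moving the estimation window by a few dates changes the estimate very little, and by stationarity all positions of the window are alike. Applying this reasoning at every dyadic scale replaces $\sqrt{N/d}$, which may diverge, by $\sqrt b$, which tends to zero.

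### 2.3 Rates of Convergence

**Theorem 2**

Under Assumptions 1 to 4 there is a random orthogonal matrix $L$ such that $H=L+O_p(\tau)$ and the following hold.

(a) $\hat\lambda_j/d_j=1+O_p(\tau)$ for $j=1,\dots,k$.

(b) $\|\hat B-BL'\|_F=O_p(\sqrt d\,\mu)$.

(c) $T^{-1/2}\|\hat S-FH'\|_F=O_p(r)$. If Assumption 5 also holds, then at any date $t$
$$\hat s_t=Hf_t+O_p(r)=Lf_t+O_p(r+T^{-1/2}).$$

(d) $\hat\beta=L\beta+O_p(\tau)$.

(e) If Assumption 5 also holds, then $\hat\beta'\hat s_{T+h}=\beta'f_{T+h}+O_p(r+T^{-1/2})$ for any $h$.

Without Assumption 5, the single-date statements hold with $\sqrt\rho+\mu\sqrt{N/d}$ in place of $r$.

**Corollary to Theorem 2**

Suppose that $N,T\to\infty$, every $d_j$ is of exact order $N$, $\|\beta\|$ is bounded, Assumption 2 holds with $\sigma^2=O(N^{1-\alpha})$, and (3) holds. Then

$$\frac{|\hat\lambda_j-d_j|}{N}+\frac{\|\hat B-BL'\|_F}{\sqrt N}+\|\hat\beta-L\beta\|=O_p(T^{-1/2}+N^{-\alpha}),$$

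$$T^{-1/2}\|\hat S-FH'\|_F=O_p(T^{-3/4}+N^{-\alpha/2}).$$

Under Assumption 5 the second rate also applies to $\hat s_t-Hf_t$ at any date.

With or without Assumption 5, $\hat s_t-Lf_t$ and $\hat\beta'\hat s_{T+h}-\beta'f_{T+h}$ are $O_p(T^{-1/2}+N^{-\alpha/2})$. So is any row of $\hat B-BL'$ belonging to a variable of bounded variance.

If $B'B=\operatorname{diag}(d_1,\dots,d_k)$ and the gaps $d_j-d_{j+1}$ are of order $N$, then $L$ may be replaced throughout by a diagonal matrix of signs.

The corollary contains Theorem 4 of Heaton and Solo. The normalisation in its last sentence serves to identify the individual factors, as any statement up to sign requires.

### 2.4 Lower Bounds for All Estimators

One factor is enough to show that Theorem 2 is sharp. Let $k=1$, $N\ge2$ and $1\le\sigma^2\le d\le N$. Let $\mathcal M$ be the class of models satisfying Assumptions 1 to 5.

An estimator may be any function of $(x_t,y_t)$, $1\le t\le2T$, and may use the values of $d$, $\sigma^2$, $\kappa$ and $K$. For a set $I\subset\{1,\dots,2T\}$ with at least two elements, define

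$$\ell_I(\hat f)=\inf_{|H|\ge1/2}\Big(\frac1{|I|}\sum_{t\in I}(\hat f_t-Hf_t)^2\Big)^{1/2}.$$

This loss allows the scale of the factor to be chosen with knowledge of the truth. The set $I$ may be the whole sample or just two dates.

**Theorem 3**

There are absolute constants $K_0,b_0,c_0>0$ with the following property. Let $K\ge K_0$ and $b\le b_0$, and fix $I$ and $t\in\{1,\dots,2T\}$. For any estimators $\check d$, $\check B$, $\check f$, $\check\beta$ and $\check y$, each of the following six events has probability at least $c_0$ under some model in $\mathcal M$.

(a) $|\check d/d_1-1|\ge c_0\tau$.

(b) $\min_\pm\|\check B\pm B\|\ge c_0\sqrt d\,\mu$.

(c) $\ell_I(\check f)\ge c_0r$, and separately $\min_\pm|\check f_t\pm f_t|\ge c_0(r+T^{-1/2})$.

(d) $\min_\pm|\check\beta\pm\beta|\ge c_0\tau$.

(e) $|\check y-\beta f_t|\ge c_0(r+T^{-1/2})$.

If $\kappa\le1/2$, the models can be chosen to satisfy (3) with an absolute constant $K'$.

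Taking $d=N$, $\sigma^2=N^{1-\alpha}$ and $\kappa=1/2$ shows that every entry in the last column of the table is optimal under the conditions of Heaton and Solo.

**Corollary to Theorems 2 and 3**

Fix $\kappa$ and $K\ge K_0$, let $T\to\infty$, and take $I=\{1,\dots,T\}$. There is an estimator with $\ell_I\to0$ in probability, uniformly over $\mathcal M$, if and only if

$$\frac{\sigma^2}{d}\to0\qquad\text{and}\qquad\frac{N}{d\,T^{1-\kappa}}\to0.$$

When these conditions hold, the first sample principal component is such an estimator. For $\kappa=1/2$ the same statements hold for the subclass satisfying (3).

The origin of the exponent $3/4$ can be described simply. Condition (3) permits the disturbances to contain, for the length of the sample, an extra factor whose standard deviation is $T^{-1/4}$ relative to that of the true factor. It also permits enough sample correlation between $n_t$ and $f_t$ to turn the loading vector through an angle $T^{-1/2}$. Such a turn mixes a multiple $T^{-1/2}T^{-1/4}$ of the extra factor into the true one, and the data cannot reveal whether it has occurred.

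### 2.5 Comparison with Earlier Conditions

For strong factors, Bai, J. (2003) and Bai, J. and S. Ng (2023) obtain $T^{-1}$ where we have $T^{-3/4}$. Among other things, they assume that $n_s'n_t/N$ lies within $O_p(N^{-1/2})$ of its mean. Condition (3) places no such restriction on the cross-section, and Theorem 3 shows that their rate is unattainable under (3) alone.

Theorem 1 also gives information under their type of condition. Suppose that $\sigma^2$ is bounded and that

$$E\Big\|\sum_In_tn_t'\Big\|\le K(m+N).$$

This is the spectral condition of Bai and Ng (2023), imposed in expectation on each stretch of dates. Assumption 4 then holds with $\kappa=1/\log T$. If $d=N^\gamma$, $N$ is proportional to $T$, and the remaining assumptions hold, Theorem 1(b) gives

$$\hat s_t=H\tilde f_t+O_p\big(N^{-\gamma}(\log N)^{3/2}\big)=Hf_t+O_p(N^{-\gamma/2})\qquad\text{for every }\gamma>0.$$

For such stationary data, therefore, the thresholds $1/3$ and $1/4$ quoted in the Introduction disappear. Those earlier results do not assume stationarity.

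The theory of Fan, J., Y. Yan and Y. Zheng (2024) requires $d/\sigma^2$ to exceed $\max(N,T)/T$ by a logarithmic factor. With $d=N$ and $\sigma^2=N^{1-\alpha}$, this forces $T$ to exceed $N^{1-\alpha}$. Theorem 2 has no such restriction. On the other hand, their independence assumptions define a smaller class of models, to which our lower bounds need not apply.

## 3. Discussion and Conclusions

For strong factors under the conditions of Heaton and Solo, the question in the title has three answers. The order of the worst-case error stops improving when $N$ reaches

- $T^{1/(2\alpha)}$ for eigenvalues, loadings and regression coefficients;
- $T^{1/\alpha}$ for forecasts;
- $T^{3/(2\alpha)}$ for the factor space.

A panel can thus be large enough for estimating coefficients while more variables would still improve an index of activity. A different estimator cannot move these points.

When factors are weak, a small population noise to signal ratio is not enough. Under (3) one also needs $d$ to be large relative to $N/\sqrt T$. Adding variables that carry little signal raises $N$ faster than $d$, and can therefore destroy uniform consistency even when $\|\Psi\|$ stays bounded. This is a second mechanism, in addition to growing cross-correlation, by which a larger panel can give worse principal component estimates.

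The lower bounds are worst-case statements, and additional knowledge about the disturbances may permit faster rates. We have taken $k$ to be fixed and known. The necessary condition for consistency concerns the factor itself, and we make no claim about forecasting when it fails.

## Appendix – Proofs of Theorems

In the proofs of Theorems 1 and 2, $C$ denotes a constant depending only on $k$ and $K$. We use the following notation:

- $U$ is an orthonormal basis for the columns of $B$, and $P=UU'$;
- $\hat P=\hat Q\hat Q'$ and $\Pi=I_T-\hat S\hat S'/T$;
- $\Phi=F'F/T$ and $G=n'F/T$;
- $R=n\hat Q\hat\Lambda^{-1/2}$, so that $\hat S=FH'+R$;
- $n_\Delta$ is the matrix with rows $n_t'$, $t\in\Delta$.

A *window* is a set of $T$ consecutive dates. All sample quantities can be computed on any window, using one fixed measurable rule for choosing eigenvectors. A window is *regular* if $\Phi\ge I_k/4$ and $\|n\|^2\le Td/64$ on it. For orthogonal projections of equal rank we use the identity $\|P_1-P_2\|_F=\sqrt2\|(I-P_1)P_2\|_F$.

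Lemmas 1 and 2 are deterministic perturbation bounds in the tradition of Davis, C. and W. M. Kahan (1970). Bounds related to Lemma 1 appear in Cai, T. T. and A. Zhang (2018) and Bai, J. and S. Ng (2023). The proof of Theorem 1 borrows the dyadic decomposition used in Rademacher–Menshov inequalities (see Móricz, F. (1976)) and the device of shifting a dyadic grid at random (see Nazarov, F., S. Treil and A. Volberg (2003)).

**Lemma 1:** On a regular window,

(i) $\hat\lambda_k\ge9d/64$, and the remaining eigenvalues of $X'X/T$ are at most $d/64$;

(ii) $\|H\|\le8/3$ and $\|H^{-1}\|\le\frac32\|\Phi\|^{1/2}$;

(iii) $\|\Pi FB'\|\le2\|n\|$ and $\|(I-\hat P)B\|\le4\|n\|/\sqrt T\le\sqrt d/2$;

(iv) $\|\hat P-P\|_F\le C\big(\|G\|_F/\sqrt d+\|n\|\,\|nU\|_F/(Td)\big)$.

**Proof of Lemma 1:** The matrix $FB'$ has rank $k$, and its $k$th singular value is at least $\sqrt{Td}/2$. Weyl's inequality gives (i), and shows that the $(k+1)$th singular value of $X$ is at most $\|n\|$.

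It follows that $\|R\|\le\sqrt T/3$. Since $\hat S'\hat S=TI_k$, the singular values of $FH'=\hat S-R$ lie between $2\sqrt T/3$ and $4\sqrt T/3$. This gives (ii).

Both $\|\Pi X\|$ and $\|X(I-\hat P)\|$ equal the $(k+1)$th singular value of $X$. Substituting $FB'=X-n$ and using $\Phi\ge I_k/4$ gives (iii).

Let $Z=(I-P)\hat Q$. Since $\hat Q=X'\hat S\hat\Lambda^{-1/2}/T$ and $(I-P)X'=(I-P)n'$,

$$Z=(I-P)\big(GH'\hat\Lambda^{-1/2}+n'n\hat Q\hat\Lambda^{-1}/T\big).$$

Now $\|n\hat Q\|_F\le\|nU\|_F+\|n\|\|Z\|_F$ and $\|n\|^2/(T\hat\lambda_k)\le1/9$. Moving the term in $\|Z\|_F$ to the left gives (iv). #

**Lemma 2:** Let $W$ and $W^\dagger$ be regular windows with symmetric difference $\Delta$. A dagger marks quantities computed on $W^\dagger$. Put

$$\Phi_\Delta=\frac1T\sum_\Delta\pm f_tf_t',\qquad G_\Delta=\frac1T\sum_\Delta\pm n_tf_t',$$

where the sign is positive on $W^\dagger\setminus W$ and negative on $W\setminus W^\dagger$. Then

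$$\|\hat P^\dagger-\hat P\|_F\le C\left(\frac{\|G_\Delta\|_F}{\sqrt d}+\frac{\|n^\dagger\|\,\|\Phi_\Delta\|_F}{\sqrt{Td}}+\frac{\|n_\Delta\|\,\|n_\Delta\hat P\|_F}{Td}\right).$$

**Proof of Lemma 2:** Let $\hat\Omega=X'X/T$ and $Z=(I-\hat P^\dagger)\hat Q$. Since $\hat\Omega\hat Q=\hat Q\hat\Lambda$ and $\hat P^\dagger$ commutes with $\hat\Omega^\dagger$,

$$Z=\hat\Omega^\dagger(I-\hat P^\dagger)Z\hat\Lambda^{-1}-(I-\hat P^\dagger)(\hat\Omega^\dagger-\hat\Omega)\hat Q\hat\Lambda^{-1}.$$

By Lemma 1(i), the first term on the right has Frobenius norm at most $\|Z\|_F/9$. For the second, $\hat\Omega^\dagger-\hat\Omega=T^{-1}\sum_\Delta\pm x_tx_t'$, so

$$(\hat\Omega^\dagger-\hat\Omega)\hat Q\hat\Lambda^{-1}=(B\Phi_\Delta+G_\Delta)H'\hat\Lambda^{-1/2}+BG_\Delta'\hat Q\hat\Lambda^{-1}+\frac1T\sum_\Delta\pm n_tn_t'\hat Q\hat\Lambda^{-1}.$$

Premultiply by $I-\hat P^\dagger$ and apply Lemma 1(i)–(iii). Bound $\|(I-\hat P^\dagger)B\|$ by $4\|n^\dagger\|/\sqrt T$ in the term containing $\Phi_\Delta$, and by $\sqrt d/2$ in the term containing $G_\Delta'$. The last sum has Frobenius norm at most $\|n_\Delta\|\|n_\Delta\hat P\|_F/(T\hat\lambda_k)$. #

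For the next lemma, let $J$ be the largest integer with $2^J\le T/2$, and put $h_j=2^j/T$. Let $\eta_0,\dots,\eta_{J-1}$ be independent and uniform on $\{0,1\}$, and independent of the data. For $0\le j\le J$ define

$$t_j=-\sum_{i<j}\eta_i2^i,\qquad W_j=t_j+\{1,\dots,T\},$$

and let $\hat P_j$ be the sample projection on $W_j$. Thus $\hat P_0=\hat P$. Put $D_j=\hat P_j-\hat P_{j+1}$ for $j<J$, and $D_J=\hat P_J-P$. Write $\delta_j=\|D_j\|_F$ and $\bar D_j=D_j/\delta_j$, with $\bar D_j=0$ if $\delta_j=0$. Then

$$\hat P_j-P=\sum_{l\ge j}\delta_l\bar D_l.\tag{A1}$$

For any $2^j$ consecutive dates $I$, Assumption 4 gives

$$E\|n_I\|^2\le KTd(\rho h_j+\varepsilon h_j^\kappa)\le KTd\,b\,h_j^\kappa.\tag{A2}$$

**Lemma 3:** Under Assumptions 4 and 5, let $0\le i\le l\le J$ and let $I$ be a non-random set of $2^i$ consecutive integers. Then

$$E\sum_{m\in I}\|\bar D_ln_{t_i+m}\|^2\le KTd\,b\,h_i\,h_l^{\kappa-1}.$$

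**Proof of Lemma 3:** The matrix $\bar D_l$ is a fixed function of the shifted sequence $(x_{t_l+m})_{m\in\mathbb Z}$ and, if $l<J$, of $\eta_l$. Let $D^\circ$ be the same function applied to the unshifted sequence. Conditioning on all the $\eta$'s and using stationarity, the expectation equals

$$E\sum_{m\in I}\|D^\circ n_{t_i-t_l+m}\|^2.$$

The variable $t_i-t_l=\sum_{i\le j<l}\eta_j2^j$ is uniform on $\{0,2^i,\dots,2^l-2^i\}$. It is independent of the data and $\eta_l$. The corresponding translates of $I$ partition a set $I^+$ of $2^l$ consecutive integers. Since $\|D^\circ\|_F\le1$, the expectation is

$$2^{i-l}E\sum_{m\in I^+}\|D^\circ n_m\|^2\le2^{i-l}E\|n_{I^+}\|^2.$$

Now apply (A2). #

**Proof of Theorem 1:** Every $W_j$ contains $\{1,\dots,\lceil T/2\rceil\}$ and is contained in $\{1-T,\dots,T\}$. All of these windows are therefore regular on the event

$$\mathcal E=\Big\{\sum_{t=1}^{\lceil T/2\rceil}f_tf_t'\ge\frac T4I_k,\quad\Big\|\sum_{t=1-T}^Tn_tn_t'\Big\|\le\frac{Td}{64}\Big\}.$$

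By Assumptions 3 and 4 and Markov's inequality, $\mathcal E$ fails with probability at most $C(T^{-1}+b)$. On the sample window the assumptions give

$$\|G\|_F^2=O_p(ad),\quad\|n\|^2=O_p(Tdb),\quad\|nU\|_F^2=O_p(Td\rho),\quad\Phi-I_k=O_p(T^{-1/2}).\tag{A3}$$

Hence, by Lemma 1(iv),

$$\|\hat P-P\|_F=O_p(\mu).\tag{A4}$$

We have $x_t=B\tilde f_t+(I-P)n_t$ and $\hat Q'(I-P)=\hat Q'(\hat P-P)$. So on $\mathcal E$,

$$\|\hat s_t-H\tilde f_t\|\le Cd^{-1/2}\|(\hat P-P)n_t\|.\tag{A5}$$

Since $E\|n_t\|^2\le KN$, part (a) follows.

For part (b), let $\Delta_j$ be the symmetric difference of $W_j$ and $W_{j+1}$. It is empty if $\eta_j=0$. Otherwise it consists of the two intervals $t_{j+1}+\{1,\dots,2^j\}$ and $t_{j+1}+T+\{1,\dots,2^j\}$.

Apply Lemma 2 with $W=W_{j+1}$ and $W^\dagger=W_j$, and expand $\hat P_{j+1}$ by (A1). On $\mathcal E$ we obtain

$$\delta_j\le A_j+\sum_{l>j}\Gamma_{jl}\delta_l,\tag{A6}$$

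where

$$A_j=C\left(\frac{\|G_{\Delta_j}\|_F}{\sqrt d}+\frac{\|n_{W_j}\|\|\Phi_{\Delta_j}\|_F}{\sqrt{Td}}+\frac{\|n_{\Delta_j}\|\|n_{\Delta_j}U\|_F}{Td}\right),\qquad\Gamma_{jl}=\frac{C\|n_{\Delta_j}\|\|n_{\Delta_j}\bar D_l\|_F}{Td}.$$

Inequality (A6) also holds for $j=J$ if $A_J$ is the right side of Lemma 1(iv) on $W_J$.

The two intervals in $\Delta_j$ have equal length and opposite signs, so $f_tf_t'$ may be replaced by $f_tf_t'-I_k$ in $\Phi_{\Delta_j}$. Conditioning on the $\eta$'s and using Assumptions 2 and 3 and (A2),

$$E\|G_{\Delta_j}\|_F^2\le Cadh_j,\qquad E\|\Phi_{\Delta_j}\|_F^2\le Ch_j/T,\qquad E\|n_{W_j}\|^2\le KNT,$$

$$E\|n_{\Delta_j}\|^2\le CTdb\,h_j^\kappa,\qquad E\|n_{\Delta_j}U\|_F^2\le CTd\rho h_j.$$

For $l>j$, two applications of Lemma 3 with $i=j+1$ give

$$E\|n_{\Delta_j}\bar D_l\|_F^2\le CTdb\,h_jh_l^{\kappa-1}.$$

The Cauchy–Schwarz inequality now yields

$$EA_j\le C\mu h_j^{1/2},\qquad E\Gamma_{jl}\le Cb\,h_j^{(1+\kappa)/2}h_l^{(\kappa-1)/2}.$$

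The first bound holds for $j=J$ as well, by the same calculation on $W_J$, because $h_J>1/4$.

Put $w_j=h_j^{\kappa/4-1/2}$ and define

$$V=\sum_jw_j\delta_j,\qquad A=\sum_jw_jA_j,\qquad\Gamma=\sum_{j<l}\frac{w_j}{w_l}\Gamma_{jl}.$$

Since $\sum_jh_j^{\kappa/4}\le C/\kappa$,

$$EA\le C\mu/\kappa,\qquad E\Gamma\le Cb\sum_{j<l}h_j^{3\kappa/4}h_l^{\kappa/4}\le Cb/\kappa^2.$$

On $\mathcal E$, (A6) gives $V\le A+\Gamma V$. The variable $V$ is finite, and $\Gamma\le1/2$ with probability tending to one. Hence $V=O_p(\mu/\kappa)$.

Finally, (A1) gives $\|(\hat P-P)n_t\|\le V\max_l\|\bar D_ln_t\|/w_l$. By Lemma 3 with $i=0$ and $I=\{t\}$,

$$E\max_l\frac{\|\bar D_ln_t\|^2}{w_l^2}\le Kdb\sum_lh_l^{\kappa/2}\le\frac{Cdb}{\kappa}.$$

Thus $\|(\hat P-P)n_t\|=O_p(\kappa^{-3/2}\mu\sqrt{db})$, and (A5) completes the proof. #

**Proof of Theorem 2:** When $b\le1$ we have $a\le\varepsilon\le1$, and the definitions give

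$$\mu\sqrt b\le2r,\qquad r\sqrt b\le\mu,\qquad r^2+\mu^2\le4\tau,\qquad\tau\le T^{-1/2}+2r.\tag{A7}$$

We work on $\mathcal E$. By (A3) and (A4),

$$\frac{\|R\|_F}{\sqrt T}\le\frac{C(\|nU\|_F+\|n\|\|\hat P-P\|_F)}{\sqrt{Td}}=O_p(\sqrt\rho+\mu\sqrt b)=O_p(r).$$

This is the first assertion of (c).

Let $Y=(F\ \ v)$. Assumption 3 gives $\|n'Y\|_F=O_p(T\sqrt{ad})$. The norm $\|U'n'Y\|_F$ is bounded both by $\|n'Y\|_F$ and by $\|nU\|_F\|Y\|=O_p(T\sqrt{\rho d})$. Therefore

$$\frac{\|R'Y\|}{T}\le\frac{C(\|U'n'Y\|_F+\|\hat P-P\|\|n'Y\|_F)}{T\sqrt d}=O_p\big(\sqrt{\min(\rho,a)}+\mu\sqrt a\big)=O_p(\tau).\tag{A8}$$

Put $M=F'\hat S/T$. By (A8), $M=\Phi H'+F'R/T=H'+O_p(\tau)$. Since $\Pi\hat S=0$, we have $\Pi F=-\Pi R(H')^{-1}$, so $\|\Pi F\|_F=O_p(\sqrt T\,r)$. Also $MM'=\Phi-F'\Pi F/T$.

Define the orthogonal matrix $L$ by the polar decomposition $M=(MM')^{1/2}L'$. Then

$$M-L'=\big(\Phi-I_k-F'\Pi F/T\big)\big((MM')^{1/2}+I_k\big)^{-1}L',\tag{A9}$$

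and the inverse has norm at most one. So $M-L'=O_p(T^{-1/2}+r^2)=O_p(\tau)$, and $H=L+O_p(\tau)$.

For (a), note that $H'\hat\Lambda H=B'\hat PB$. The singular values of $H$ are $1+O_p(\tau)$. By the Courant–Fischer theorem, the $j$th eigenvalue of $B'\hat PB$ is therefore $\hat\lambda_j(1+O_p(\tau))$. Since $(I-\hat P)B=(P-\hat P)B$,

$$(1-\|\hat P-P\|^2)B'B\le B'\hat PB\le B'B.$$

The same eigenvalue is thus $d_j(1+O_p(\mu^2))$, which proves (a).

For (b), write

$$\hat B=BM+GH'+n'R/T.\tag{A10}$$

The last two terms have Frobenius norm $O_p(\sqrt{ad}+r\sqrt{db})$. By (A9) and Lemma 1(iii),

$$\|B(M-L')\|_F\le\|B\|_F\|\Phi-I_k\|+\frac{\|\Pi FB'\|\,\|\Pi F\|_F}{T}=O_p\big(\sqrt{N/T}+r\sqrt{db}\big).$$

As $N/T=ad$, (A7) gives (b).

For (d), $\hat\beta=M'\beta+HF'v/T+R'v/T=L\beta+O_p(\tau)$, by Assumption 3 and (A8).

The single-date assertions in (c) follow from Theorem 1(b), the bound $\tilde f_t-f_t=O_p(\sqrt\rho)$, and (A7). Combining them with (d) and $L'L=I_k$ gives (e). Without Assumption 5, use Theorem 1(a) instead. #

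**Proof of the Corollary to Theorem 2:** Take $\kappa=1/2$, $d$ of order $N$ and $\sigma^2$ of order $N^{1-\alpha}$. Then $\rho$, $a$ and $\varepsilon$ are of orders $N^{-\alpha}$, $T^{-1}$ and $T^{-1/2}$. Hence $\tau$ and $\mu$ are of order $T^{-1/2}+N^{-\alpha}$, and $r$ is of order $N^{-\alpha/2}+T^{-3/4}$. This gives all the rates except that for a single row.

For a variable of bounded variance, take the corresponding row of (A10). Its three terms contribute errors $O_p(\tau)$, $O_p(T^{-1/2})$ and $O_p(r)$, by (A9), (3) and the Cauchy–Schwarz inequality respectively.

Finally, suppose $B'B=D$ is diagonal. Since $\hat B'\hat B=\hat\Lambda$, parts (a) and (b) give $D-LDL'=O_p(N\tau)$. Hence $(d_i-d_j)L_{ij}=O_p(N\tau)$. If the gaps are of order $N$, the off-diagonal elements of the orthogonal matrix $L$ are $O_p(\tau)$. So $L$ is within $O_p(\tau)$ of a sign matrix. #

The lower bounds use the two-point method of Le Cam, L. (1973), applied to pairs of mixtures that generate identical data with positive probability. Part of the disturbance acts as a slowly changing loading. The effect of such changes on principal components is studied by Bates, B. J., M. Plagborg-Møller, J. H. Stock and M. W. Watson (2013). From here on $C$ is an absolute constant, and $\asymp$ denotes equality up to absolute constants.

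Let $N_0=\lfloor N/2\rfloor$. For angles $\psi=(\psi_1,\dots,\psi_{N_0})$ and signs $\chi\in\{-1,1\}^{N_0}$, define vectors $u(\psi)$ and $c(\psi,\chi)$ whose $i$th pairs of coordinates are

$$N_0^{-1/2}(\cos\psi_i,\ \sin\psi_i)\qquad\text{and}\qquad N_0^{-1/2}\chi_i(-\sin\psi_i,\ \cos\psi_i).$$

If $N$ is odd, their last coordinates are zero. The two vectors are orthonormal, and their coordinates are bounded by $\sqrt{3/N}$. For fixed $\psi$ and uniform $\chi$, $Ec=0$ and $E(cc')\le(3/N)I_N$. For any angle $\theta$,

$$u(\psi+\theta\chi)=u\cos\theta+c\sin\theta,\qquad c(\psi+\theta\chi,\chi)=c\cos\theta-u\sin\theta.\tag{A11}$$

Divide the integers into consecutive blocks of length $4T$, with a uniformly distributed origin. For each block draw a uniform $\chi$ and a copy of a scalar variable $\omega$. For each date draw $(p_t,q_t,g_t)'\sim N(0,I_3)$ and $e_t\sim N(0,I_N/2)$. All these draws are independent. For fixed $\psi$, an *elementary model* has

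$$B=\sqrt{d_1}\,u,\qquad n_t=\sqrt d\,(u\xi_t+c\zeta_t)+e_t,$$

where $c$ uses the signs of the block containing $t$. The variables $f_t,v_t,\xi_t,\zeta_t$ are linear combinations of $p_t,q_t,g_t$. Their coefficients are bounded by $C$ and depend only on the value of $\omega$ in that block. Such a model is strictly stationary. We drop the date subscript and write $E_\omega$ for expectation given $\omega$.

**Lemma 4:** Let $1\le\sigma^2\le d\le N$ and $T^{\kappa-1}\le1/24$. Suppose that an elementary model has $d\le d_1\le4d$ and $|\beta|\le2$, and that

(i) $E(f^2)=1$ and $E(fv)=E(f\xi)=E(v\xi)=0$;

(ii) $E_\omega(\xi^2)$ is a constant no larger than $\rho/4$, and $E(\zeta^2)\le2\varepsilon$;

(iii) $E_\omega(f^2)$, $E_\omega(fv)$ and $E_\omega(v^2)$ have variances at most $C/T$;

(iv) $E_\omega(\xi f)$, $E_\omega(\xi v)$, $E_\omega(\zeta f)$ and $E_\omega(\zeta v)$ have mean squares at most $Ca$;

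(v) $E_\omega(\xi\zeta)$ and $E_\omega(\zeta^2)$ have mean squares at most $C\varepsilon^2$.

Then the model belongs to $\mathcal M$ whenever $K$ exceeds an absolute constant. If $\kappa\le1/2$, it satisfies (3) with an absolute constant.

**Proof of Lemma 4:** By (i) and $Ec=0$, the variables $f_t$, $n_t$ and $v_t$ are uncorrelated. Also

$$\Psi=dE(\xi^2)uu'+dE(\zeta^2)E(cc')+I_N/2.$$

Hence $\|\Psi\|\le\sigma^2/4+6T^{\kappa-1}+1/2\le\sigma^2$ and $\operatorname{tr}\Psi\le CN$. Assumptions 1 and 2 follow.

An $m\times N$ matrix of independent standard normal variables has expected squared spectral norm at most $C(m+N)$ (Vershynin, R. (2018), Theorem 4.4.5). So for $m\le T$,

$$E\|n_I\|^2\le2md\,E(\xi^2+\zeta^2)+C(m+N)\le C(m\sigma^2+mNT^{\kappa-1}+N)\le C(m\sigma^2+Nm^\kappa).$$

This is Assumption 4.

Given the blocks and their variables, the $z_t$ are independent and Gaussian. Their conditional covariance matrix $\Sigma$ is constant within each block and has elements bounded by $C$. Each product $z_{it}z_{lt}$ therefore has bounded variance. For $s\ne t$,

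$$\operatorname{cov}(z_{it}z_{lt},z_{i's}z_{l's})=\Pr(s,t\text{ lie in the same block})\operatorname{cov}(\Sigma_{il},\Sigma_{i'l'}),$$

which vanishes when $|s-t|\ge4T$.

By (iii), (iv) and $da/N=1/T$, we have $\operatorname{var}(\Sigma_{il})\le C/T$ unless both coordinates belong to $n_t$. This gives Assumption 3. If both belong to $n_t$, then (ii) and (v) give

$$\operatorname{var}(\Sigma_{il})\le C(d\varepsilon/N)^2=CT^{2\kappa-2}.$$

For $\kappa\le1/2$ this is at most $C/T$, and (3) follows. #

**Proof of Theorem 3:** Since $d\le N$, we have $T^{-1}\le T^{\kappa-1}\le\varepsilon\le b_0$. We take $b_0\le1/24$ sufficiently small.

We construct five pairs of elementary models, marking the second member of each with a star. In all five, $\omega$ is uniform on $\{-1,1\}$. The two members of a pair share their blocks, block variables and Gaussian variables.

Each pair has an angle $\theta$. Draw $\psi$ uniformly and independently of everything else. Set $\psi^*=\psi+\theta\chi$, using the signs of the block that contains date 1. Then $\psi^*$ is also uniform and independent of the shared variables. Each member is thus a mixture, over its own vector of angles, of elementary models.

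Let $\mathcal A$ be the event that dates $1,\dots,2T$ lie in one block and that $\omega=1$ in that block. It has probability at least $1/4$ and is independent of the Gaussian variables. In every pair the two members will generate the same observations on $\mathcal A$.

*Pair 1.* Let $\theta=0$, $\delta=T^{-1/2}$ and $\xi=\zeta=\xi^*=\zeta^*=0$. The first model has $f=p$, $v=g$, $d_1=d$ and $\beta=0$. The second has

$$f^*=\sqrt{1-\delta\omega}\;p,\qquad v^*=g-\frac{\delta\omega\,p}{\sqrt{1-\delta\omega}},\qquad d_1^*=\frac d{1-\delta},\qquad\beta^*=\frac\delta{1-\delta}.$$

Both satisfy Lemma 4. On $\mathcal A$ both give $x=\sqrt d\,up+e$ and $y=g$.

*Pairs 2 to 5.* The first model has $f=p$, $d_1=d$ and the following specification. Conditions (i) to (v) can be read off in each row.

| Pair | $\xi$ | $\zeta$ | $v$ | $\beta$ | $\theta\in[0,\pi/4)$ |
|---|---|---|---|---|---|
| 2 | $\delta\omega(p+g)$, $\ \delta=\sqrt{\min(\rho,a)/8}$ | $0$ | $g$ | $0$ | $0$ |
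| 3 | $\varphi q$, $\ \varphi=\sqrt\rho/2$ | $0$ | $g$ | $1$ | $0$ |
| 4 | $0$ | $\sqrt a\,p+\sqrt\varepsilon\,q$ | $g+\sqrt{a/\varepsilon}\,q$ | $1$ | $\tan\theta=\sqrt a$ |
| 5 | $\varphi q$, $\ \varphi=\sqrt{\min(\rho,\varepsilon)}/2$ | $\sqrt\varepsilon\,q$ | $g$ | $0$ | $\tan2\theta=\dfrac{2\varphi\sqrt\varepsilon}{1+\varphi^2-\varepsilon}$ |

To define the second model, let $\bar\xi$ be $\xi$ evaluated at $\omega=1$, and put

$$\nu f^*=(p+\bar\xi)\cos\theta+\zeta\sin\theta,\qquad\zeta^*=\zeta\cos\theta-(p+\bar\xi)\sin\theta,\qquad\xi^*=0,$$

where $\nu>0$ is chosen so that $f^*$ has unit variance. With $y=\beta p+v$, put

$$d_1^*=d\nu^2,\qquad\beta^*=E(yf^*),\qquad v^*=y-\beta^*f^*.$$

By (A11) the observations agree on $\mathcal A$. The starred coefficients do not depend on $\omega$, so (i) and (iii) hold. The following calculations verify the remaining conditions of Lemma 4 and measure the distance between the two models.

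In Pair 2, $\zeta^*=0$, $\nu^2=(1+\delta)^2+\delta^2$ and $\beta^*=\delta/\nu$.

In Pair 3, $\zeta^*=0$, $\nu^2=1+\rho/4$, $f^*=(p+\varphi q)/\nu$ and $\beta^*=1/\nu$.

In Pair 4,

$$\nu^2=1+a+\frac{a\varepsilon}{1+a},\qquad f^*=\frac{(1+a)p+\sqrt{a\varepsilon}\,q}{\sqrt{(1+a)^2+a\varepsilon}},\qquad\zeta^*=\frac{\sqrt\varepsilon\,q}{\sqrt{1+a}},\qquad\beta^*=\frac{1+2a}{\sqrt{(1+a)^2+a\varepsilon}}.$$

Thus $E(\zeta^{*2})\le\varepsilon$, $|E(\zeta^*f^*)|\le\varepsilon\sqrt a$, $|E(\zeta^*v^*)|\le C\sqrt a$ and $\beta^*-1\asymp a$.

In Pair 5, rotation through $\theta$ diagonalises the covariance matrix of $(p+\xi,\zeta)$, and $\nu^2$ is its larger eigenvalue. Hence $1\le\nu^2\le2$, $E(\zeta^{*2})\le\varepsilon$ and $E(\zeta^*f^*)=0$. Also $\beta^*=0$, $v^*=g$ and $\sin\theta\asymp\sqrt{\varepsilon\min(\rho,\varepsilon)}$.

All ten models therefore satisfy Lemma 4.

Suppose now that, on an event of probability at least $c_1$, the observations agree and no value of the estimate has loss below $\lambda$ in both models. Then one of the two mixtures has loss at least $\lambda$ with probability at least $c_1/2$. The same is true for some fixed value of its angles, and hence for a member of $\mathcal M$. Each rate is a sum of at most four terms, so it suffices to find such a pair for each term.

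For (a) and (d), both $d_1^*/d_1-1$ and $\big||\beta^*|-|\beta|\big|$ are of orders $T^{-1/2}$, $\sqrt{\min(\rho,a)}$, $\rho$ and $a$ in Pairs 1, 2, 3 and 4 respectively. These are the four terms of $\tau$.

For (b), $\min_\pm\|B^*\pm B\|\ge\sqrt d\max(\nu-1,\sin\theta)$. In Pairs 3, 4 and 5 the maximum is at least of order $\rho$, $\sqrt a$ and $\sqrt{\varepsilon\min(\rho,\varepsilon)}$ respectively. This suffices, because

$$\sqrt{\rho b}\le\sqrt2\max\big(\rho,\sqrt{\varepsilon\min(\rho,\varepsilon)}\big).$$

For (c) and (e), Pairs 3 and 4 have $f=p$ and $f^*=\sqrt{1-\vartheta^2}\,p+\vartheta q$, with $\vartheta\asymp\sqrt\rho$ and $\vartheta\asymp\sqrt{a\varepsilon}$ respectively.

Let $m=|I|$. If $\ell_I<\lambda$ in both models, the triangle inequality puts the vector $(f_t^*)_{t\in I}$ within $4\lambda\sqrt m$ of the line spanned by $(f_t)_{t\in I}$. The squared distance to that line is $\vartheta^2$ times a chi-squared variable with $m-1$ degrees of freedom. By the Paley–Zygmund inequality, that variable exceeds $m/4$ with probability at least $1/12$. Taking $\lambda=\vartheta/8$ proves the bound for $\ell_I$.

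Given $p_t$, the variables $f_t^*\pm f_t$ and $\beta^*f_t^*-\beta f_t$ are Gaussian with standard deviations of order $\vartheta$. With probability at least $1/2$, all three exceed a small absolute multiple of $\vartheta$ in modulus. This gives the term $r$ in the remaining two bounds.

Finally, in Pair 1 on $\mathcal A$, both $\min_\pm|f_t^*\pm f_t|$ and $|\beta^*f_t^*-\beta f_t|$ are at least $|p_t|/(2\sqrt T)$. This gives the term $T^{-1/2}$. #

**Proof of the Corollary to Theorems 2 and 3:** The two conditions say that $b\to0$. In that case $r\to0$ and $|H|\to1$ in probability, so Theorem 2(c) gives sufficiency.

Otherwise, $\rho$ or $\varepsilon$ is bounded away from zero along a subsequence. Lemma 4 applies for large $T$, and it does not require $b$ to be small. If $\rho$ is bounded away from zero, use Pair 3, which is valid for every $\rho\le1$.

If $\varepsilon$ is bounded away from zero, let $\omega=1$ with probability $\min(1,\varepsilon^2)$ and $\omega=0$ otherwise. Take $\theta=\pi/2$, give both models $d_1=d$, $\beta=0$, $v=g$ and $\xi=0$, and set

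$$f=p,\qquad\zeta=\omega q,\qquad f^*=q,\qquad\zeta^*=-\omega p.$$

Both models satisfy Lemma 4. By (A11) their observations agree on $\mathcal A$, which now has probability at least $\min(1,\varepsilon^2)/2$.

In either case, the argument for $\ell_I$ in the proof of Theorem 3 applies with $\vartheta$ and $\Pr(\mathcal A)$ bounded away from zero. No estimator is therefore uniformly consistent. #
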